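\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\oS}{\overline{S}}
\newcommand{\oV}{\overline{V}}

\begin{document}

\title[The $M_2$ distance for moving averages]
{A Fr\'echet limit for the $M_{2}$ distance between the sum--maximum processes of a finite order moving average and its heavy-tailed innovations}
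\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The joint process of partial sums and maxima of a heavy-tailed moving average can be approximated, in the weak $M_2$ metric, by a process built directly from the innovations. We find the limit law of the error. The moving average has finite order and random coefficients whose partial sums lie between zero and their total. The innovations are exponentially strongly mixing, have two-sided power tails of index $\alpha\in(0,2)$, and satisfy condition $D'$ and the usual centering and small values conditions. Their pairs of large values are assumed to be isolated and regularly varying with index $\beta\in(\alpha,2\alpha]$, with mixed moment bounds if $\alpha>1$. The error multiplied by $n^{\kappa}$ then converges to a possibly degenerate mixture of Fr\'echet laws. Here $\kappa=1/\alpha-1/\beta$ for $\alpha\le1$, provided this number is less than one, and $\kappa=(\beta-\alpha)/(\alpha(1+\beta-\alpha))$ for $\alpha>1$. For i.i.d.~innovations and at least two nonzero coefficients the exact order is $n^{-1/(2\alpha)}$ if $1/2<\alpha\le1$ and $n^{-1/(1+\alpha)}$ if $1<\alpha<2$.
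\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

A moving average spreads each large innovation over several time points. For this reason its partial sums do not in general converge to a stable L\'evy process in the Skorokhod $J_1$ topology, see Avram and Taqqu~\cite{AvTa92}. Basrak and Krizmani\'c~\cite{BaKr14} showed that they converge in the $M_2$ topology when the partial sums of the coefficients stay between zero and their total.

Krizmani\'c added the partial maxima in~\cite{Kr18}, allowed weakly dependent innovations in~\cite{Kr20}, and obtained in~\cite{Kr22} joint convergence of sums and maxima for weakly dependent innovations and random coefficients. The central step in~\cite{Kr22} is to show that the $M_2$ distance between the sum--maximum process and a simpler process, defined through the innovations, tends to zero in probability. In this paper we ask how large that distance is.

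Here is the setting. Let $(Z_i)_{i\in\mathbb Z}$ be strictly stationary with
\begin{equation}\label{e:tails}
\Pr(Z_0>x)\sim p\,x^{-\alpha},\qquad \Pr(Z_0<-x)\sim r\,x^{-\alpha}\qquad\textrm{as } x\to\infty,
\end{equation}
where $\alpha\in(0,2)$, $p,r>0$ and $p+r=1$, and put $a_n=n^{1/\alpha}$. Fix $q\in\mathbb N$, let $C_0,\ldots,C_q$ be random variables independent of $(Z_i)$, and let
$$X_i=\sum_{j=0}^qC_jZ_{i-j},\qquad i\in\mathbb Z.$$
We assume that almost surely
\begin{equation}\label{e:coef}
C:=\sum_{j=0}^qC_j\ne0\qquad\textrm{and}\qquad A_k:=\frac1C\sum_{j=0}^kC_j\in[0,1],\quad k=0,\ldots,q.
\end{equation}
Write $C_\pm=\max_j(\pm C_j\vee0)$ and $Y_i=C_+Z_i^++C_-Z_i^-$. The two processes compared in~\cite{Kr22} are $L_n=(V_n,M_n)$ and $\widetilde L_n=(\widetilde V_n,\widetilde M_n)$, where for $t\in[0,1]$
\begin{align*}
V_n(t)&=\frac1{a_n}\sum_{i=1}^{\floor{nt}}X_i,& M_n(t)&=\frac1{a_n}\bigvee_{i=1}^{\floor{nt}\vee1}X_i,\\
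\widetilde V_n(t)&=\frac C{a_n}\sum_{i=1}^{\floor{nt}}Z_i,& \widetilde M_n(t)&=\frac1{a_n}\bigvee_{i=1}^{\floor{nt}}Y_i,
\end{align*}
with $\vee\emptyset=0$. Their distance in the weak $M_2$ metric is
$$d_p^{M_2}(L_n,\widetilde L_n)=d_{M_2}(V_n,\widetilde V_n)\vee d_{M_2}(M_n,\widetilde M_n).$$

Under (\ref{e:coef}) a single large innovation hardly separates the completed graphs, so the answer depends on pairs of large values. Suppose that two nearby innovations both exceed $x$ in modulus with probability of order $x^{-\beta}$, where $\alpha<\beta\le2\alpha$, and put
\begin{equation}\label{e:exponents}
\gamma=\begin{cases}\beta,&\alpha\le1,\\ 1+\beta-\alpha,&\alpha>1,\end{cases}
\qquad\qquad \kappa=\frac{\beta-\alpha}{\alpha\gamma}.
\end{equation}
We work under the hypotheses of~\cite{Kr22} on the innovations, together with exponential mixing and regularity conditions on the pairs (Conditions~\ref{c:basic}--\ref{c:mom} below). Our main result, Theorem~\ref{t:main}, says that if $\kappa<1$, then
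\begin{equation}\label{e:main}
\lim_{n\to\infty}\Pr\big(n^\kappa d_p^{M_2}(L_n,\widetilde L_n)\le y\big)=\E\exp(-\Lambda y^{-\gamma}),\qquad y>0,
\end{equation}
where $\Lambda\in[0,\infty)$ is an explicit function of the coefficients. The maxima do not contribute to the limit. If $\kappa\ge1$, the distance is $O_{\Pr}(1/n)$, the mesh of the time grid. For i.i.d.~innovations $\beta=2\alpha$, and $\Lambda>0$ precisely when at least two coefficients are nonzero. The exact order of the distance is then
$$n^{-1/(2\alpha)}\quad\textrm{for }\tfrac12<\alpha\le1,\qquad\qquad n^{-1/(1+\alpha)}\quad\textrm{for }1<\alpha<2.$$

The change at $\alpha=1$ can be explained as follows. Two nearby large innovations of opposite signs produce a spike whose height is different in $V_n$ and $\widetilde V_n$. There are about $n(\delta a_n)^{-\beta}$ spikes of height $\delta$. The $M_2$ metric allows a time shift of size $\delta$, during which the paths move by about $\delta^{1/\alpha}$. For $\alpha<1$ this is too little to hide a spike. For $\alpha>1$ it hides almost all of them, and a spike is visible only if it sits near the top or the bottom of the path in its window. We show that this has probability of order $\delta^{\alpha-1}$, and solving $n(\delta a_n)^{-\beta}\delta^{\alpha-1}=1$ gives $\delta=n^{-\kappa}$.

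To make this exact we need the asymptotics of the product of the forward and backward persistence probabilities of the partial sums (Proposition~\ref{p:pers}). For random walks such estimates come from fluctuation theory, see Doney~\cite{Do12}, which is not available for mixing sequences. We identify the ratio limits as invariant functions of a killed stable process, and then fix the constant by counting local maxima. The use of stationarity and the position of the maximum in persistence problems is due to Molchan~\cite{Mo99}; see also Aurzada et al.~\cite{AGP18}.

We know of no earlier rate for the distance in (\ref{e:main}), even for i.i.d.~innovations and deterministic coefficients. The closest quantitative results concern other errors. Coutin et al.~\cite{CDH24} bound a Wasserstein distance in the stable functional limit theorem for random walks, and Ivanovs~\cite{Iv18} finds the limit law of the discretization error for the supremum of a L\'evy process. Note that (\ref{e:main}) concerns two processes on the same probability space. We do not estimate the distance between the law of $L_n$ and its limit, and we do not treat moving averages of infinite order.

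Section~\ref{S:M2} contains two deterministic lemmas on the $M_2$ metric. In Section~\ref{S:pers} we state the conditions on the innovations and prove the persistence estimate. Relation (\ref{e:main}) is established in Section~\ref{S:MA}, and Section~\ref{S:ex} gives examples.

\section{The Skorokhod $M_2$ distance between step functions}\label{S:M2}

The completed graph $\Gamma_f$ of a real c\`adl\`ag function $f$ on $[0,1]$ consists of the points $(t,z)$ with $z$ between $f(t-)$ and $f(t)$. The number $d_{M_2}(f,g)$ is the Hausdorff distance between $\Gamma_f$ and $\Gamma_g$ for the maximum norm on $\mathbb R^2$, see Whitt~\cite{Wh02}, Section 12.11.

We say that two real sequences $(f_j)$ and $(g_j)$ with a common index set have an \emph{$(m,y)$--defect at $k$} if
$$\dist\big(f_k,\conv\{g_j:|j-k|\le m\}\big)>y,$$
or if the same holds with $f$ and $g$ interchanged.

\begin{lem}\label{l:step}
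Let $f(t)=f_{\floor{nt}}$ and $g(t)=g_{\floor{nt}}$ for $t\in[0,1]$, and let $\delta\ge1/n$. If $(f_j)_{j=0}^n$ and $(g_j)_{j=0}^n$ have a $(\lceil n\delta\rceil+1,\delta)$--defect, then $d_{M_2}(f,g)>\delta$. If $d_{M_2}(f,g)>\delta$, they have a $(\floor{n\delta}-1,\delta)$--defect.
\end{lem}

\begin{proof}
The part of $\Gamma_g$ above $[t-\delta,t+\delta]$ is compact and connected, so its heights form an interval $I_t$. A point $(t,z)$ is at distance greater than $\delta$ from $\Gamma_g$ if and only if $\dist(z,I_t)>\delta$. The first claim follows since $I_{k/n}\subseteq\conv\{g_j:|j-k|\le n\delta+1\}$. Conversely, suppose $(t,z)\in\Gamma_f$ and $\dist(z,I_t)>\delta$. Then the same is true with $f(t-)$ or $f(t)$ in place of $z$, hence for some $f_k$ with $|k-nt|\le1$. Finally, $I_t$ contains all $g_j$ with $|j-k|\le n\delta-1$.
\end{proof}

Define $S_k$, $k\in\mathbb Z$, by $S_0=0$ and $S_k-S_{k-1}=Z_k$, and let $T_k=C^{-1}\sum_{j=0}^qC_jS_{k-j}$. Then
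\begin{equation}\label{e:ST}
\widetilde V_n(k/n)=CS_k/a_n,\qquad V_n(k/n)=C(T_k-T_0)/a_n.
\end{equation}
Put $A_k=0$ for $k<0$ and $A_k=1$ for $k>q$. The next lemma is a form of the argument of Basrak and Krizmani\'c~\cite{BaKr14}.

\begin{lem}\label{l:single}
Assume $(\ref{e:coef})$. If at most one of $Z_{k-q+1},\ldots,Z_{k+q}$ exceeds $y$ in modulus, then
$$\dist(T_k,\conv\{S_{k-q},S_k\})\le qy\qquad\textrm{and}\qquad |S_k-T_k|\wedge|S_k-T_{k+q}|\le qy.$$
\end{lem}

\begin{proof}
We have
$$T_k-S_{k-q}=\sum_{j=0}^{q-1}A_jZ_{k-j},\qquad S_k-T_k=\sum_{j=0}^{q-1}(1-A_j)Z_{k-j}.$$
Depending on the sign of the exceptional value, both sums are at least $-qy$ or both are at most $qy$. This gives the first bound. The sums representing $S_k-T_k$ and $T_{k+q}-S_k$ involve disjoint sets of innovations, so one of them does not contain the exceptional value. This gives the second.
\end{proof}

\section{Hidden regular variation and persistence probabilities}\label{S:pers}

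Let $\chi(k)$ be the strong mixing coefficients of $(Z_i)$, that is, the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(Z_i:i\le0)$ and $B\in\sigma(Z_i:i\ge k)$. The letter $K$ denotes constants that may change from line to line and depend on the parameters held fixed. Our first condition consists of the hypotheses of~\cite{Kr22}, with the tails (\ref{e:tails}) and a mixing rate.

\begin{cond}\label{c:basic}
The sequence $(Z_i)$ is strictly stationary and satisfies $(\ref{e:tails})$, and $\chi(k)=O(e^{-ck})$ for some $c>0$. Condition $D'$ holds:
$$\lim_{k\to\infty}\limsup_{n\to\infty}\,n\sum_{i=1}^{\floor{n/k}}\Pr(|Z_0|\wedge|Z_i|>ya_n)=0,\qquad y>0.$$
Further, $Z_0$ is symmetric if $\alpha=1$, $\E Z_0=0$ if $\alpha>1$, and for $\alpha\ge1$ and all $\eps>0$
$$\lim_{u\downarrow0}\limsup_{n\to\infty}\Pr\Big(\max_{k\le n}\Big|\sum_{i=1}^k\big(Z_i1_{\{|Z_i|\le ua_n\}}-\E Z_i1_{\{|Z_i|\le ua_n\}}\big)\Big|>\eps a_n\Big)=0.$$
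\end{cond}

Under this condition Proposition 3.4 in~\cite{Kr22} gives
\begin{equation}\label{e:fclt}
S_{\floor{n\,\cdot}}/a_n\dto V
\end{equation}
in the $M_1$ topology, where $V$ is the strictly $\alpha$--stable L\'evy process (symmetric if $\alpha=1$) with L\'evy measure $\mu(\rmd z)=(p1_{\{z>0\}}+r1_{\{z<0\}})\alpha|z|^{-\alpha-1}\rmd z$. In particular, values at fixed times and suprema and infima over fixed intervals converge jointly. By stationarity, (\ref{e:fclt}) also holds for $(S_{-k})_{k\ge0}$, with limit $-V$. The same proposition shows that for deterministic coefficients, not all zero, $\widetilde M_n(1)$ converges in distribution to a strictly positive random variable.

The second condition is a quantitative form of $D'$ at small lags. Its first part is hidden regular variation, as studied by Ledford and Tawn~\cite{LeTa96} and Resnick~\cite{Re02}. Its second part says that pairs of large values are isolated.

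\begin{cond}\label{c:pair}
There is $\beta\in(\alpha,2\alpha]$ such that the following holds for $i=1,\ldots,2q$.
\begin{itemize}
\item[(a)] There is a measure $\nu_i$ on $(\mathbb R\setminus\{0\})^2$, possibly zero, such that for each $\eps>0$ the restrictions of $x^\beta\Pr(x^{-1}(Z_0,Z_i)\in\cdot\,)$ to $\{(z,w):|z|\wedge|w|>\eps\}$ converge weakly, as finite measures, to the restriction of $\nu_i$ as $x\to\infty$.
\item[(b)] For each $\eps>0$,
$$\Pr\Big(|Z_0|\wedge|Z_i|>x,\ \sum_{|j|\le\log^2x,\ j\ne0,i}|Z_j|>\eps x\Big)=o(x^{-\beta}).$$
\end{itemize}
\end{cond}

It follows that $\nu_i(t\,\cdot)=t^{-\beta}\nu_i(\cdot)$ for $t>0$. For $\alpha\in(1,2)$ put
$$\rho=\Pr(V(1)>0),\qquad\theta=\alpha\rho,\qquad\hth=\alpha(1-\rho).$$
Since $p,r>0$, both $\theta$ and $\hth$ lie in $(\alpha-1,1)$. The last condition is used only for $\alpha>1$.

\begin{cond}\label{c:mom}
For some $0<\eps_0<1-\theta\vee\hth$ the function $\omega(a,b)=(1+a)^{\hth+\eps_0}(1+b)^{\theta+\eps_0}$ satisfies
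\begin{itemize}
\item[(a)] $\sup_{i\ne0}\E\,\omega(Z_0^+,Z_i^-)<\infty$;
\item[(b)] for $i=1,\ldots,2q$,
$$\E\Big[\omega\Big(\sum_{|j|\le\log^2x}\frac{Z_j^+}x,\sum_{|j|\le\log^2x}\frac{Z_j^-}x\Big);\,|Z_0|\wedge|Z_i|>x\Big]=O(x^{-\beta}).$$
\end{itemize}
\end{cond}

All three conditions pass to $(-Z_i)$, with $\theta$ and $\hth$ interchanged. We verify them in Section~\ref{S:ex} for i.i.d.~sequences and for two dependent models.

From now on $\ell=\floor{(\log x)^{3/2}}$. We call a quantity \emph{negligible} if it is $O(x^{-M})$ for every $M$ as $x\to\infty$. The following lemma is a simple version of the coupling of Bradley~\cite{Br83}.

\begin{lem}\label{l:dec}
Assume Condition~\ref{c:basic} and fix $d$. Consider two or three intervals of integers, of lengths at most $x^d$ and at mutual distances at least $\ell$. To each interval $I$ attach a random vector of fixed dimension, which is a function of $(Z_i)_{i\in I}$ with coordinates bounded in modulus by $\sum_{i\in I}|Z_i|$. These vectors can be coupled with independent copies of themselves so that, outside an event of uniformly negligible probability, all corresponding coordinates differ by at most $1$.
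\end{lem}

\begin{proof}
Given $M$, by (\ref{e:tails}) there is $d'$ such that all coordinates are bounded by $x^{d'}$ outside an event of probability $O(x^{-M})$. The integer parts then take polynomially many values. The probability of each joint value differs from the product of the marginal probabilities by at most $2\chi(\ell)$, which is negligible. So the joint law of the integer parts is within $O(x^{-M})$ of the product law in total variation. Take a maximal coupling of these two laws, and extend it by the conditional distributions.
\end{proof}

For the rest of this section $\alpha\in(1,2)$. Write $\oS_k=\max_{0\le j\le k}S_j$ and $\oV(t)=\sup_{s\le t}V(s)$.

\begin{lem}\label{l:osc}
Assume Conditions~\ref{c:basic} and~\ref{c:mom}(a). Fix $s,d>0$, let $N=\floor{sx^\alpha}$, and let $O_j$ be the oscillation of $S$ on $[j,j+N]$. For large $x$ and $1\le a,b\le x^d$,
\begin{align}
\Pr(O_0>ax/2)&\le Ka^{-\alpha},\label{e:osc1}\\
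\Pr(\oS_N>ax,\ \oS_N-S_N>bx)&\le Ka^{-\hth-\eps_0}b^{-\theta-\eps_0}.\label{e:osc2}
\end{align}
\end{lem}

\begin{proof}
Looking at every second block of length $N$, we get for $h\in\mathbb N$ and $y>0$
\begin{equation}\label{e:blocks}
\Pr(\textrm{the oscillation of $S$ on $[0,2hN]$ is at most }y)\le\Pr(O_0\le y)^h+h\chi(N).
\end{equation}
Take $y=ax/2$ and $h=\floor{ca^\alpha}$. If $c>0$ is small enough, the left side is at least $1/2$ by the tightness in (\ref{e:fclt}). Hence $\Pr(O_0>y)\le(\log4)/h$. This proves (\ref{e:osc1}), which is trivial when $h=0$.

On the event in (\ref{e:osc2}) let $j\in[1,N]$ be the first time at which $S_j>ax/2$. Summing over the values of $j$, we see that the case $O_{j+\ell}>bx/2$ has probability at most
$$\Pr(\oS_N>ax/2)\Pr(O_0>bx/2)+N\chi(\ell)\le Ka^{-\alpha}b^{-\alpha}.$$
If $O_{j+\ell}\le bx/2$, the maximum $\oS_N$ is attained in $[j,j+\ell)$, and therefore
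$$\sum_{i=j}^{j+\ell}Z_i^+>\frac{ax}2\qquad\textrm{and}\qquad\sum_{i=j}^{j+\ell}Z_i^->\frac{bx}2.$$
We use Markov's inequality, subadditivity of powers less than one, the identity $Z_i^+Z_i^-=0$ and Condition~\ref{c:mom}(a). They show that this happens for some $j\le N$ with probability at most $KN\ell^2(ax)^{-\hth-\eps_0}(bx)^{-\theta-\eps_0}$. Since $\theta+\hth=\alpha$, relation (\ref{e:osc2}) follows.
\end{proof}

We recall three facts about $V$, for which we refer to Bertoin~\cite{Be96}, Chapters VI and VIII. First, if $\mathbf e$ is an independent exponential time, then $\oV(\mathbf e)$ and $\oV(\mathbf e)-V(\mathbf e)$ are independent. Second, the time of the supremum of $V$ on $[0,1]$ is a.s.~unique, with density $c_\rho t^{\rho-1}(1-t)^{-\rho}$, where $c_\rho=\sin(\pi\rho)/\pi$. Third, by Bingham~\cite{Bi73} there are explicit constants $c_1,c_2>0$ such that
\begin{equation}\label{e:bingham}
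\Pr(\oV(1)\le y)\sim c_1y^\theta,\qquad\Pr\Big(\inf_{t\le1}V(t)\ge-y\Big)\sim c_2y^{\hth}\qquad\textrm{as }y\downarrow0.
\end{equation}
Put $c_V=c_1c_2$, and define the forward and backward persistence probabilities
$$F_m(y)=\Pr\Big(\max_{0\le k\le m}S_k\le y\Big),\qquad\widehat F_m(y)=\Pr\Big(\max_{0\le k\le m}S_{-k}\le y\Big).$$
Both vanish for $y<0$.

\begin{prop}\label{p:pers}
Let $\alpha\in(1,2)$ and assume Conditions~\ref{c:basic} and~\ref{c:mom}(a). Let $x=x_n\to\infty$, and let $m=m_n$ be integers such that $\tau:=x^\alpha/m\to0$ and $m=O(x^{2\alpha-\eta})$ for some $\eta>0$. Then
\begin{equation}\label{e:pers}
\tau^{-1}\widehat F_m(ax)F_m(bx)\to c_V\,a^{\hth}b^\theta
\end{equation}
locally uniformly in $a,b\ge0$. For each $\eps>0$ the left side is bounded by $K(1+a)^{\hth+\eps}(1+b)^{\theta+\eps}$ for all $a,b\ge0$.
\end{prop}

\begin{proof}
For fixed $\eps>0$ we have
\begin{equation}\label{e:gap}
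\Pr(|Z_1|+\cdots+|Z_\ell|>\eps x/2)=O(\ell^3x^{-\alpha})=o(\tau).
\end{equation}
Apply Lemma~\ref{l:dec} to the intervals $[1,t]$ and $(t+\ell,t+\ell+m]$. Uniformly in $y\ge0$ and $1\le t\le x^4$, we obtain
\begin{equation}\label{e:markov}
\begin{aligned}
F_{t+\ell+m}(y)&\ge\E[F_m(y-\eps x-S_t);\,\oS_t\le y-\eps x]-o(\tau),\\
F_{t+\ell+m}(y)&\le\E[F_m(y+\eps x-S_t);\,\oS_t\le y+\eps x]+o(\tau).
\end{aligned}
\end{equation}
Steps 1 and 3 below apply equally to $\widehat F$, with $\hth$ in place of $\theta$.

\smallskip
\emph{Step 1: a growth bound.} Fix $\theta'\in(\theta,\alpha)$. We show that for large $n$
\begin{equation}\label{e:potter}
F_m(x)\ge\tau\qquad\textrm{and}\qquad F_m(ax)\le K(1+a)^{\theta'}F_m(x),\quad a\ge0.
\end{equation}
The events $\{\oV(1)\le1/(2b)\}$ and $\{V(1)\le-1\}$ are decreasing in the increments of $V$. By Harris' inequality and (\ref{e:bingham}), we can fix $b$ with $b^{\theta'}\ge2$ so large that their intersection has probability greater than $2b^{-\theta'}$. For $x\le y\le m^{1/\alpha}$ use (\ref{e:markov}) with $\eps=1/2$ and $t=\floor{(by)^\alpha}$. By (\ref{e:fclt}),
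$$F_m(y)\ge\Pr(\oS_t\le y/2,\,S_t\le-by)F_m(by)-\tau\ge2b^{-\theta'}F_m(by)-\tau.$$
So $F^*=F_m+\tau$ satisfies $F^*(by)\le b^{\theta'}F^*(y)$ in this range. Also $F^*\le2$, and $F^*(m^{1/\alpha})$ is bounded away from zero by (\ref{e:fclt}). Iteration gives $F^*(ax)\le Ka^{\theta'}F^*(x)$ for all $a\ge1$. The choice $ax=m^{1/\alpha}$ shows that $F^*(x)\ge\tau^{\theta'/\alpha}/K$. Thus $\tau=o(F^*(x))$, and (\ref{e:potter}) follows.

Since $F_m(ax)/F_m(x)\le1/\tau\le x^\alpha$, we may replace $a$ on the right side of (\ref{e:potter}) by $a\wedge x^d$, for a large fixed $d$. Lemma~\ref{l:osc} therefore suffices for the uniform integrability needed below.

\smallskip
\emph{Step 2: a convenient choice of $m$.} Let $g=\floor{\tau^{3/4}m}$ and $h=\floor{\tau^{-1/2}}$, so that $g/x^\alpha\to\infty$ and $gh=o(m)$. Put $\Phi(k)=\int_0^\infty F_k(ax)e^{-a}\,\rmd a$, and define $\widehat\Phi$ in the same way. These functions are nonincreasing. By Step 1 applied to $2m$, they take values in $[\tau/6,1]$ for $k\le2m$. Hence each of the sets $\{m+jg:0\le j<h\}$ and $\{m-jg:1\le j\le h\}$ contains a point $k$ with
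$$\frac{\Phi(k+g)\widehat\Phi(k+g)}{\Phi(k)\widehat\Phi(k)}\ge(\tau/6)^{2/h}\to1.$$
These two points are asymptotic to $m$ and enclose it. By monotonicity it is enough to prove (\ref{e:pers}) for them. We may therefore assume that
\begin{equation}\label{e:goodm}
\Phi(m+g)\sim\Phi(m)\qquad\textrm{and}\qquad\widehat\Phi(m+g)\sim\widehat\Phi(m).
\end{equation}

\smallskip
\emph{Step 3: the ratio limit.} We show that $F_m(ax)/F_m(x)\to a^\theta$ for $a>0$. By (\ref{e:potter}) and Helly's theorem, each subsequence has a further subsequence along which these ratios converge to a finite nondecreasing function $f$ at its continuity points. Clearly $f(1-)\le1\le f(1+)$. Since $\Phi(m)\le KF_m(x)$, relation (\ref{e:goodm}) shows that $F_k(ax)/F_m(x)$ has the same limit whenever $m\le k\le m+g$.

Take $t=\floor{sx^\alpha}$ in (\ref{e:markov}), divide by $F_m(x)\ge\tau$, and let $n\to\infty$ and then $\eps\to0$. The integrands are uniformly integrable by (\ref{e:potter}) and (\ref{e:osc1}), and the laws of $V(s)$ and $\oV(s)$ have no atoms. Thus at each continuity point $a>0$
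\begin{equation}\label{e:inv}
f(a)=\E[f(a-V(s));\,\oV(s)\le a],\qquad s>0.
\end{equation}
Such invariant functions were classified by Silverstein~\cite{Si80}. For monotone $f$ there is the following short argument. Let $U=\oV(\mathbf e)$ and $U'=\oV(\mathbf e)-V(\mathbf e)$, where $\mathbf e$ has mean one. These variables are independent and positive, and $\Pr(U\le y)\sim cy^\theta$ as $y\downarrow0$ for some $c>0$, by (\ref{e:bingham}) and scaling. Integrating (\ref{e:inv}) against the exponential law with mean $R^\alpha$ gives $f(a)=\E[f(a-RU+RU');\,RU\le a]$. With $\Psi(R)=\E f(RU')$ and any $\eps>0$, it follows that
$$\Psi(R)\le\frac{f(a)}{\Pr(U\le a/R)}\le\Psi((1+\eps)R)+f(a+a/\eps)\Pr(\eps RU'<a).$$
The function $\Psi$ is nondecreasing and eventually exceeds $1/2$. The first inequality gives $f(a)>0$ and $\Psi(R)=O(R^\theta)$. As $\theta<1$, there is a sequence $R\to\infty$ along which $\Psi((1+\eps)R)\le(1+\eps)\Psi(R)$. Passing to the limit along it, we get $f(a)/f(a')\le(1+\eps)(a/a')^\theta$ for all continuity points $a,a'$. Hence $f$ is a multiple of $a^\theta$, and the multiple is $1$. By monotonicity the convergence of the ratios is locally uniform.

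\smallskip
\emph{Step 4: the constant.} Let $\Pi(k)$ be the probability that the first maximum of $(S_j)_{|j|\le k}$ is at $0$. For $|j-k|\le h$, stationarity shows that the first maximum of $S$ on $[0,2k]$ is at $j$ with probability between $\Pi(k+h)$ and $\Pi(k-h)$. Sum over $j$ with $h=\floor{\eps k}$, apply (\ref{e:fclt}), and let $\eps\to0$. The density of the time of the supremum of $V$ equals $2c_\rho$ at $1/2$, so $k\Pi(k)\to c_\rho$.

Let $N=\floor{x^\alpha}$, and let $\mathcal A$ be the event that the first maximum of $S$ on $[-\ell-m,N+\ell+m]$ lies in $[0,N]$. Its probability is between $(N+1)\Pi(m+\ell+N)$ and $(N+1)\Pi(m)$, so $\Pr(\mathcal A)\sim c_\rho\tau$. On the other hand, by Lemma~\ref{l:dec} and (\ref{e:gap}), $\Pr(\mathcal A)$ lies, up to $o(\tau)$, between the two numbers
$$\E\big[\widehat F_m(\oS_N\pm\eps x)\,F_m(\oS_N-S_N\pm\eps x)\big].$$
After division by $\widehat F_m(x)F_m(x)$ the integrands are uniformly integrable. This follows from (\ref{e:potter}), with exponents $\hth+\eps_0/2$ and $\theta+\eps_0/2$, and from both bounds of Lemma~\ref{l:osc}. Using Step 3 and (\ref{e:fclt}), and then letting $\eps\to0$, we find
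$$\tau^{-1}\widehat F_m(x)F_m(x)\to c_\rho/c_*,\qquad c_*=\E\big[\oV(1)^{\hth}(\oV(1)-V(1))^\theta\big]\in(0,\infty).$$

To evaluate $c_*$, consider the probability that the supremum of $V$ on $[0,2t+1]$ occurs in $[t,t+1]$. It is asymptotic to $c_\rho/t$ as $t\to\infty$. By independence of increments, scaling, (\ref{e:bingham}) and dominated convergence, it is also asymptotic to $c_1c_2c_*/t$. So $c_\rho/c_*=c_V$. Together with Step 3 this proves (\ref{e:pers}). The convergence is locally uniform by monotonicity, and the stated bound follows from (\ref{e:potter}).
\end{proof}

\section{Finite order moving average processes}\label{S:MA}

We first define the variable $\Lambda$ in (\ref{e:main}). Innovations $z$ and $w$ at times $0$ and $i$ contribute to $S$ and $T$ the profiles
$$\phi_t=z1_{\{t\ge0\}}+w1_{\{t\ge i\}},\qquad\phi'_t=zA_t+wA_{t-i},\qquad t\in\mathbb Z.$$
Both start at $0$ and end at $z+w$. Let $I$ and $J$ be compact intervals containing $0$; they stand for the ranges of the path before and after the pair. Denote by $\Delta_i(z,w;I,J)$ the Hausdorff distance between the intervals
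$$\conv\big(\{\phi_t\}_t\cup I\cup(z+w+J)\big)\qquad\textrm{and}\qquad\conv\big(\{\phi'_t\}_t\cup I\cup(z+w+J)\big).$$
The function $\Delta_i$ is Lipschitz and positively homogeneous, and it does not increase when $I$ and $J$ grow. By (\ref{e:coef}) both profiles take values in $[-z^--w^-,z^++w^+]$, which gives $\Delta_i\le|z|\wedge|w|$.

Put $h=\max_t\phi_t$, $h'=\max_t\phi'_t$ and $H=h\vee h'$. The upper endpoints of the two intervals differ by more than $u>0$ if and only if
\begin{equation}\label{e:upper}
|h-h'|>u,\qquad\max I<H-u,\qquad\max J<H-u-z-w.
\end{equation}
The lower endpoints are treated by changing all signs. Note that
\begin{equation}\label{e:H}
H\le z^++w^+,\qquad H-z-w\le z^-+w^-.
\end{equation}
Let $\psi_i^{a,b}(z,w;u)=(H-u)^a(H-u-z-w)^b$ if $|h-h'|>u$, in which case both factors are positive, and let it be $0$ otherwise. For $s,u>0$ define $\lambda(s,u)=\sum_{i=1}^{2q}\lambda_i(s,u)$, where
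$$\lambda_i(s,u)=\begin{cases}
\nu_i\{(z,w):\Delta_i(z,w;\{0\},\{0\})>u\},&\alpha<1,\\[0.4em]
\displaystyle\int\Pr\big(\Delta_i(z,w;sI_V,sJ_V)>u\big)\,\nu_i(\rmd z,\rmd w),&\alpha=1,\\[0.8em]
\displaystyle\frac{c_V}s\int\big[\psi_i^{\hth,\theta}(z,w;u)+\psi_i^{\theta,\hth}(-z,-w;u)\big]\,\nu_i(\rmd z,\rmd w),&\alpha>1.
\end{cases}$$
Here $I_V$ and $J_V$ are independent copies of $[\inf_{t\le1}V(t),\oV(1)]$, and the coefficients are held fixed. These quantities are finite, for $\alpha>1$ by (\ref{e:H}), Condition~\ref{c:mom}(b) and Fatou's lemma. They are nonincreasing in both arguments and satisfy
\begin{equation}\label{e:hom}
\lambda_i(ys,yu)=y^{-\gamma}\lambda_i(s,u),\qquad y>0.
\end{equation}
Consequently they are continuous. We set
\begin{equation}\label{e:Lambda}
\Lambda=\lambda(1,1/|C|).
\end{equation}

\begin{thm}\label{t:main}
Let $(Z_i)$ satisfy Conditions~\ref{c:basic} and~\ref{c:pair}, and also Condition~\ref{c:mom} if $\alpha\in(1,2)$. Let $C_0,\ldots,C_q$ be random variables, independent of $(Z_i)$, that satisfy $(\ref{e:coef})$. Define $\gamma$ and $\kappa$ by $(\ref{e:exponents})$ and $\Lambda$ by $(\ref{e:Lambda})$. Suppose $\kappa<1$, which is automatic for $\alpha\ge1$. Then, as $n\to\infty$,
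$$\Pr\big(n^\kappa d_p^{M_2}(L_n,\widetilde L_n)\le y\big)\to\E\exp(-\Lambda y^{-\gamma}),\qquad y>0,$$
and $n^\kappa d_{M_2}(M_n,\widetilde M_n)\to0$ in probability.
\end{thm}

By conditioning and dominated convergence it suffices to treat deterministic coefficients, as we do until the end of the proof. Fix $s,u>0$ and $\eps\in(0,1)$ with $(q+5)\eps<u$. Let
$$\delta_n=n^{-\kappa},\qquad x=\delta_na_n,\qquad m\sim sn\delta_n,\qquad R=\floor{m\log n},$$
where $m$ is an integer. Both $x$ and $m$ grow like positive powers of $n$, and $R=o(n)$. If $\alpha\le1$, then $n=x^\beta$. If $\alpha>1$, then $n=x^{\alpha\gamma}$ and
\begin{equation}\label{e:scales}
\frac{x^\alpha}m\sim\frac{x^\beta}{sn}=\frac1s\,x^{-(\alpha-1)(\beta-\alpha)},\qquad mx^{-\beta}\sim s\,x^{-(2-\alpha)(\beta-\alpha)}.
\end{equation}
In the latter case $m=O(x^{\alpha^2})$, so Proposition~\ref{p:pers} applies. In both cases $mx^{-\beta}$ and $nx^{-\alpha-\beta}$ decay like negative powers of $n$.

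We now define several events attached to the origin. A subscript $j$ will denote the same event for the sequence $(Z_{j+t})_t$. Let
$$G^i=\{|Z_0|\wedge|Z_i|>\eps x\},\qquad G=\bigcup_{i=1}^{2q}G^i,\qquad W^\pm=\sum_{|j|\le\ell}Z_j^\pm,$$
so that $\Pr(G)\le Kx^{-\beta}$. For $k\ge0$ put
\begin{align*}
I(k)&=\conv\{S_{-2\ell-t}-S_{-2\ell}:0\le t\le k\},\\
J(k)&=\conv\{S_{2\ell+t}-S_{2\ell}:0\le t\le k\}.
\end{align*}
Let $Q(k)$ be the event that $G$ occurs together with at least one of
\begin{align*}
&\{\max I(k)\le W^++x,\ \max J(k)\le W^-+x\},\\
&\{\min I(k)\ge-W^--x,\ \min J(k)\ge-W^+-x\}.
\end{align*}
Thus $Q(k)$ says that there is a pair at the origin, near the top or the bottom of the surrounding path. It decreases with $k$. The events that we shall count are
$$D(k,v)=\bigcup_{i=1}^{2q}\{\Delta_i(Z_0,Z_i;I(k),J(k))>vx\},\qquad v>\eps.$$
The $i$th event of this union is contained in $G^i\cap Q(k)$, by (\ref{e:upper}) and (\ref{e:H}). Finally, the exceptional event is $B=B^1\cup B^2\cup B^3$, where
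\begin{align*}
B^1&=G\cap\Big\{\sum_{\ell<|j|\le10\ell}|Z_j|>\eps x\Big\},\\
B^2&=Q(m/2)\cap\bigcup_{i=1}^{2q}\Big(G^i\cap\Big\{\sum_{|j|\le\ell,\ j\ne0,i}|Z_j|>\eps x\Big\}\Big),\\
B^3&=\bigcup_{10\ell<|j|\le R}Q\big((|j|\wedge m)/2\big)\cap G_j.
\end{align*}

\begin{lem}\label{l:bad}
We have $\Pr(B)=o(1/n)$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{e:Q}
\Pr(Q(k))\le\frac{Km}{kn},\qquad1\le k\le m.
\end{equation}
For $\alpha\le1$ this follows from $\Pr(G)\le K/n$. For $\alpha>1$ the right side has order $x^{\alpha-\beta}/k$, by (\ref{e:scales}). It suffices to check the bound along sequences $k=k_n$ for which $k/x^\alpha$ is bounded or tends to infinity. In the first case we use $\Pr(G)\le Kx^{-\beta}$. In the second we apply Lemma~\ref{l:dec} to the interval $[-\ell,\ell]$ and the two intervals that determine $I(k)$ and $J(k)$. The bound in Proposition~\ref{p:pers}, for $(Z_i)$ and for $(-Z_i)$, then shows that up to a negligible term
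\begin{equation}\label{e:Qbound}
\Pr(Q(k))\le\frac{Kx^\alpha}k\sum_{i=1}^{2q}\E\big[\omega(W^+/x,W^-/x)^{1-\eps_0/2};\,|Z_0|\wedge|Z_i|>\eps x/2\big].
\end{equation}
Now Condition~\ref{c:mom}(b) gives (\ref{e:Q}).

By mixing, $\Pr(B^1)\le Kx^{-\beta}\ell^3x^{-\alpha}+K\ell\chi(\ell-2q)=o(1/n)$.

For $\alpha\le1$, Condition~\ref{c:pair}(b) gives $\Pr(B^2)=o(1/n)$. For $\alpha>1$ we bound $\Pr(B^2)$ as in (\ref{e:Qbound}) with $k=\floor{m/2}$, the $i$th expectation being further restricted to $\sum_{|j|\le\ell,\,j\ne0,i}|Z_j|>\eps x/2$. By H\"older's inequality and Conditions~\ref{c:pair}(b) and~\ref{c:mom}(b), these expectations are $o(x^{-\beta})$. So again $\Pr(B^2)=o(1/n)$.

The two events in each term of $B^3$ depend on intervals at distance at least $\ell$. Hence (\ref{e:Q}) yields
$$\Pr(B^3)\le Kx^{-\beta}\frac mn\sum_{j=1}^R\frac1{j\wedge m}+2R\chi(\ell)\le\frac{Kmx^{-\beta}\log n}n=o(1/n).\qedhere$$
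\end{proof}

\begin{lem}\label{l:geom}
For large $n$ the following statements hold outside $B$. Defects refer to the two-sided sequences $S$ and $T$, and $u_\pm=u\pm(q+4)\eps$.
\begin{itemize}
\item[(a)] If $Q(m/2)$ occurs, then no $G_j$ with $0<j\le R$ occurs.
\item[(b)] If $D(m,u_+)$ occurs, there is an $(m,ux)$--defect at some $k$ with $|k|\le3q$.
\item[(c)] If $G$ occurs and there is an $(m,ux)$--defect at some $k$ with $|k|\le q$, then $D(m-3\ell,u_-)$ occurs.
\end{itemize}
\end{lem}

\begin{proof}
On $Q(m/2)\setminus B$ exactly one $G^i$ occurs, and
\begin{equation}\label{e:clean}
\sum_{|j|\le10\ell,\ j\ne0,i}|Z_j|\le2\eps x,
\end{equation}
each term being at most $\eps x$. This excludes $G_j$ for $0<j\le\ell$ and for $\ell<|j|\le10\ell$. The complement of $B^3$ excludes $G_j$ for $10\ell<|j|\le R$. In particular (a) holds.

Still on $Q(m/2)\setminus B$, subtract $S_{-2\ell}$ from both $S$ and $T$, and form the profiles with $(z,w)=(Z_0,Z_i)$. By (\ref{e:clean}),
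\begin{equation}\label{e:central}
|S_t-\phi_t|\le2\eps x,\qquad|T_t-\phi'_t|\le2\eps x\qquad\textrm{for }|t|\le3\ell.
\end{equation}
Lemma~\ref{l:single} applies with $y=\eps x$ at every $t$ with $2\ell\le|t|\le2m$. Write $e(k)=\max\big(I(k)\cup(Z_0+Z_i+J(k))\big)$. For $|k|\le3q$ we obtain
\begin{equation}\label{e:window}
\begin{gathered}
h\vee e(m-3\ell)-2\eps x\le\max_{|t-k|\le m}S_t\le h\vee e(m)+2\eps x,\\
h'\vee e(m-3\ell)-(q+2)\eps x\le\max_{|t-k|\le m}T_t\le h'\vee e(m)+(q+2)\eps x.
\end{gathered}
\end{equation}
Analogous bounds hold for minima, so in (b) and (c) we consider only upward deviations.

Suppose $D(m,u_+)$ occurs. Then so does $Q(m/2)$, and either $h>h'\vee e(m)+u_+x$ or $h'>h\vee e(m)+u_+x$. Choose $|k|\le3q$ with $\phi_k=h$ in the first case and $\phi'_k=h'$ in the second. Relation (\ref{e:central}) and the upper bounds in (\ref{e:window}) give a defect at $k$. This proves (b).

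For (c), suppose that one of $S_k$, $T_k$ exceeds the maximum of the other sequence on $[k-m,k+m]$ by more than $ux$. We must first show that $Q(m/2)$ occurs. Let $d\le\infty$ be the least $|j|>\ell$ for which $G_j$ occurs. Since $B^1$ does not occur, $d>10\ell$. For $2\ell\le|t|\le2\ell+(d\wedge m)/2$, Lemma~\ref{l:single} gives $S_t\le T_t\vee T_{t+q}+q\eps x$. As $u>q\eps$, either kind of defect implies $S_t\le S_k\vee T_k$ for these $t$. Moreover, by (\ref{e:coef}) and the failure of $B^1$,
$$S_k\vee T_k\le(S_{-2\ell}+W^++x)\wedge(S_{2\ell}+W^-+x).$$
Hence $Q((d\wedge m)/2)$ occurs. Since $B^3$ does not, we have $d>R$, and so $Q(m/2)$ occurs. Now (\ref{e:central}) and the lower bounds in (\ref{e:window}) give $h>h'\vee e(m-3\ell)+u_-x$ or $h'>h\vee e(m-3\ell)+u_-x$. This proves (c).
\end{proof}

\begin{lem}\label{l:poisson}
Let $v>\eps$ and $k\in\{m-3\ell,m\}$. Then
$$\Pr\Big(\bigcup_{j=1}^nD_j(k,v)\Big)\to1-e^{-\lambda(s,v)}.$$
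\end{lem}

\begin{proof}
We first show that $n\Pr(D(k,v))\to\lambda(s,v)$. The events in the union defining $D(k,v)$ overlap only inside $B^2$, so we may treat each $i$ separately. Since $\Delta_i$ is Lipschitz and $\lambda_i$ is continuous, Lemma~\ref{l:dec} allows us to assume that $(Z_0,Z_i)$, $I(k)$ and $J(k)$ are independent.

Let $\alpha\le1$. Then $k^{1/\alpha}/x\sim s^{1/\alpha}\delta_n^{1/\alpha-1}$. By (\ref{e:fclt}), $(I(k),J(k))/x$ converges in distribution to $(\{0\},\{0\})$ if $\alpha<1$, and to $(sI_V,sJ_V)$ if $\alpha=1$. As $n=x^\beta$, the claim follows from Condition~\ref{c:pair}(a) and the continuity of $\lambda_i$.

Let $\alpha>1$. Given $(Z_0,Z_i)=x(z,w)$, relations (\ref{e:upper}) and (\ref{e:pers}) show that the upper endpoints differ by more than $vx$ with probability
$$\frac{x^\alpha}k\Big(c_V\,\psi_i^{\hth,\theta}(z,w;v)+o(1)\Big),$$
locally uniformly in $(z,w)$. This probability vanishes unless $|z|\wedge|w|>v$. The set $\{|h-h'|=v\}$ is $\nu_i$--null by homogeneity. The bound in Proposition~\ref{p:pers}, relation (\ref{e:H}) and Condition~\ref{c:mom}(b) provide uniform integrability. Since $nx^{\alpha-\beta}/k\to1/s$, integration gives the first term of $\lambda_i(s,v)$. The lower endpoints give the second term.

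It remains to rule out that both pairs of endpoints differ by more than $vx$. By the uniform integrability just used, we may restrict attention to $|z|+|w|\le b$ for a fixed $b$. Then $J(k)$ must have length at most $2bx$. By (\ref{e:blocks}) with $N=\floor{x^\alpha}$ and (\ref{e:fclt}), this has probability at most $e^{-ck/x^\alpha}+k\chi(N)=o(x^\alpha/k)$ for some $c>0$. Thus $n\Pr(D(k,v))\to\lambda(s,v)$ in all cases.

We finish with the usual block argument (cf.~Leadbetter et al.~\cite{LLR83}, Chapter 3). Write $D_j=D_j(k,v)$. By Lemma~\ref{l:geom}(a) the events $D_j\setminus B_j$, $1\le j\le R$, are disjoint. Hence Lemma~\ref{l:bad} gives
$$\Pr(D_1\cup\cdots\cup D_R)=\frac Rn\big(\lambda(s,v)+o(1)\big).$$
Take $\floor{n/(R+5m)}\sim n/R$ blocks of length $R$ in $[1,n]$, separated by gaps of length $5m$. The remaining $o(n)$ indices contribute probability $o(1)$. Since $D_j$ depends only on the $Z_t$ with $|t-j|\le2m$, the probability that no block contains an occurrence differs from the corresponding product by at most $n\chi(m)\to0$. The product tends to $e^{-\lambda(s,v)}$.
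\end{proof}

\begin{lem}\label{l:max}
We have $d_{M_2}(M_n,\widetilde M_n)/\delta_n\to0$ in probability.
\end{lem}

\begin{proof}
Put $X_k^*=a_nM_n(k/n)$ and $Y_k^*=a_n\widetilde M_n(k/n)$, with $Y_k^*=0$ for $k<0$. Let $C^*=\sum_j|C_j|$ and $\Sigma_j=\sum_{|t-j|\le2q}|Z_t|$. We claim that with probability tending to one
\begin{equation}\label{e:low}
C^*\Sigma_j<Y_j^*\qquad\textrm{for all }j\in[-q,n]\textrm{ for which }G_j\textrm{ occurs}.
\end{equation}
Recall that $Y_t^*/t^{1/\alpha}$ has a strictly positive limit in distribution.

Let $\alpha\le1$ and $\eta>0$. The expected number of $j\in[-q,\eta n]$ for which $G_j$ occurs is at most $K\eta+o(1)$. By Condition~\ref{c:pair}, the expected number of $j\in[1,n]$ for which $G_j$ occurs and $\Sigma_j>x\log n$ tends to zero. Since $Y^*_{\floor{\eta n}}/(x\log n)\to\infty$ in probability, the claim follows on letting $\eta\to0$.

Let $\alpha>1$ and $\theta_0=\alpha-1+\eps_0<1$. As $\theta,\hth>\alpha-1$, Condition~\ref{c:mom}(b) gives $\Pr(G,\,\Sigma_0>y)\le Kx^{-\beta}(x/y)^{\theta_0}$ for $y>0$. Take a small $\eta$ with $1/\eta\in\mathbb N$, and let $t$ run through the finite set $\{n^\eta,n^{2\eta},\ldots,n^{1-\eta}\}$. The expected number of $j\in[t,tn^\eta]$ for which $G_j$ occurs and $\Sigma_j>t^{1/\alpha}n^{-\eta}$ is at most
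$$Kn^{2\eta}\,t^{1-\theta_0/\alpha}x^{\theta_0-\beta}\le Kn^{2\eta}\,n^{1-\theta_0/\alpha}x^{\theta_0-\beta}=Kn^{2\eta}x^{-(\beta-\alpha)\eps_0}.$$
This tends to zero if $\eta$ is small. Also, with probability tending to one, $Y^*_{\floor t}>C^*t^{1/\alpha}n^{-\eta}$ for each such $t$, and no $G_j$ with $-q\le j\le n^\eta$ occurs. This proves the claim.

Assume now (\ref{e:low}), and assume that $|Z_t|\le\eps x$ for all $t$ within distance $q$ of $0$ or $n$. Put $y=C^*\eps x$, so that $|X_1|\le y$. We show that
\begin{equation}\label{e:maxcomp}
X_k^*\le Y_k^*+y\qquad\textrm{and}\qquad Y_k^*\le X^*_{(k+q)\wedge n}+2y,\qquad0\le k\le n.
\end{equation}
If at most one of $Z_{k-q},\ldots,Z_k$ exceeds $\eps x$ in modulus, then $X_k\le Y_k^*+y$. Otherwise $G_j$ occurs for some $j\in[k-q,k]$, and $X_k\le C^*\Sigma_j<Y_k^*$. This gives the first inequality. The second is clear if $Y_k^*\le y$. If $Y_k^*=Y_t>y$ with $1\le t\le k$, then $|Z_t|>\eps x$ and $t\le n-q$. No other innovation within distance $q$ of $t$ exceeds $\eps x$ in modulus, for otherwise $Y_t\le C^*\Sigma_j<Y_j^*$ for some $j\le t$. Choosing $i$ with $C_iZ_t=Y_t$, we get $X_{t+i}\ge Y_t-y$.

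By (\ref{e:maxcomp}) and $X_k^*\ge-y$, the sequences $X^*$ and $Y^*$ have no $(q,2y)$--defect. Since $n\delta_n\to\infty$, Lemma~\ref{l:step} gives $d_{M_2}(M_n,\widetilde M_n)\le2C^*\eps\delta_n$ for large $n$. As $\eps$ can be arbitrarily small, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\mathcal D_n$ be the event that $(S_k)_{k=0}^n$ and $(T_k)_{k=0}^n$ have an $(m,ux)$--defect. By Lemma~\ref{l:bad} and $mx^{-\beta}\to0$, the following hold with probability tending to one:
\begin{itemize}
\item[(i)] no $B_j$ with $1\le j\le n$ occurs;
\item[(ii)] no $G_j$ with $j$ within distance $3m$ of $0$ or $n$ occurs;
\item[(iii)] $|Z_j|\le\eps x$ for all $j$ within distance $2q$ of $0$ or $n$.
\end{itemize}
Assume (i)--(iii). If $k$ is within distance $q$ of $0$ or $n$, then $|S_k-T_k|\le q\eps x$, so there is no defect at $k$. By Lemma~\ref{l:single}, a defect at any other $k$ forces some $G_j$ with $|j-k|\le q$. By (ii), the windows around such points lie inside $[0,n]$. Therefore Lemma~\ref{l:geom}(b),(c) give
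$$\bigcup_{j=1}^nD_j(m,u_+)\subseteq\mathcal D_n\subseteq\bigcup_{j=1}^nD_j(m-3\ell,u_-)$$
on the event (i)--(iii). Applying Lemma~\ref{l:poisson} and letting $\eps\to0$, we obtain
\begin{equation}\label{e:defectlimit}
\Pr(\mathcal D_n)\to1-e^{-\lambda(s,u)}.
\end{equation}

Let $V_n'=V_n+CT_0/a_n$. Use (\ref{e:ST}) and Lemma~\ref{l:step} with $\delta=y\delta_n$, and then (\ref{e:defectlimit}) with $s=y$ and $u=y/|C|$. In view of (\ref{e:hom}),
$$\Pr\big(d_{M_2}(V'_n,\widetilde V_n)\le y\delta_n\big)\to e^{-\lambda(y,y/|C|)}=\exp(-\Lambda y^{-\gamma}).$$
Replacing $V'_n$ by $V_n$ changes the distance by at most $|CT_0|/a_n=o_{\Pr}(\delta_n)$. Together with Lemma~\ref{l:max} this proves the theorem.
\end{proof}

\begin{rem}\label{r:pos}
By homogeneity and continuity of $\Delta_i$, for every $\alpha$ we have $\Lambda>0$ if and only if some $\nu_i$ charges the open set $\{\Delta_i(z,w;\{0\},\{0\})>0\}$. If only one coefficient is nonzero, then $\phi'$ is a shift of $\phi$ and these sets are empty. If at least two are nonzero, the set for $i=1$ contains all points $(z,-z)$ with $z\ne0$. Indeed, at such a point $\phi$ takes the values $0$ and $z$, while $\phi'$ takes the values $0$ and $zC_t/C$. The numbers $C_t/C$ add up to $1$, so the convex hulls agree only if one of them is $1$ and the others vanish.
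\end{rem}

\begin{rem}\label{r:grid}
Suppose that the other assumptions of Theorem~\ref{t:main} hold but $\kappa\ge1$. Then $d_p^{M_2}(L_n,\widetilde L_n)=O_{\Pr}(1/n)$. To see this, condition on the coefficients and take $x=a_n/n$, so that $nx^{-\beta}\le1$. Now let $\eps$ be large. With probability at least $1-K\eps^{-\beta}-o(1)$, property (iii) holds and no $G_j$ with $-q\le j\le n$ occurs. On this event Lemma~\ref{l:single}, relation (\ref{e:maxcomp}) and Lemma~\ref{l:step} bound both distances by $K\eps/n$.
\end{rem}

\section{Examples}\label{S:ex}

Let $(\xi_i)$ be i.i.d.~with tails (\ref{e:tails}), symmetric if $\alpha=1$ and centered if $\alpha>1$. In both examples below the maximal correlation coefficients of $(Z_i)$ decay exponentially. This implies the required strong mixing rate and, by Lemma 4.8 in Tyran-Kami\'nska~\cite{Ty10}, the last relation in Condition~\ref{c:basic}. To check Condition~\ref{c:mom} we use the inequality
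\begin{equation}\label{e:expand}
\omega\Big(\sum_jb_j,\sum_jb_j'\Big)\le\Big(1+\sum_jb_j^{\hth+\eps_0}\Big)\Big(1+\sum_j(b_j')^{\theta+\eps_0}\Big),\qquad b_j,b'_j\ge0.
\end{equation}

\begin{exa}[Independent innovations and stochastic volatility]
Let $Z_i=\sigma_i\xi_i$, where $(\sigma_i)$ is positive, strictly stationary and independent of $(\xi_i)$. Suppose that its maximal correlation coefficients decay exponentially, that $\sigma_0$ has all moments, and that $\E\sigma_0^\alpha=1$. The i.i.d.~case is $\sigma_i=1$. For $0\le a<\alpha$ and $x>0$,
\begin{equation}\label{e:sv}
\E\big[(|Z_j|/x)^a1_{\{|Z_j|>x\}}\,\big|\,\sigma\big]\le K\sigma_j^\alpha x^{-\alpha},\qquad\E\big[(|Z_j|/x)^a\,\big|\,\sigma\big]\le K\sigma_j^ax^{-a}.
\end{equation}
The $Z_j$ are conditionally independent given $\sigma$. Hence (\ref{e:sv}) and dominated convergence give (\ref{e:tails}), condition $D'$, and Condition~\ref{c:pair}(a) with
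$$\beta=2\alpha,\qquad\nu_i=\E[(\sigma_0\sigma_i)^\alpha]\,\mu\otimes\mu.$$
Condition~\ref{c:pair}(b) follows from Markov's inequality with an exponent $a<\alpha\wedge1$. Condition~\ref{c:mom}(a) follows from conditional independence. For Condition~\ref{c:mom}(b), expand (\ref{e:expand}) and note that $Z_j^+Z_j^-=0$. By (\ref{e:sv}), the terms involving only the indices $0$ and $i$ contribute $O(x^{-2\alpha})$. Each of the other $O(\log^4x)$ terms is smaller by a power of $x$.

Thus Theorem~\ref{t:main} applies for $\alpha>1/2$, with $\gamma=\min(2\alpha,1+\alpha)$ and $\kappa=1/\gamma$. By Remark~\ref{r:pos}, $\Lambda>0$ exactly when at least two coefficients are nonzero.

For instance, let $\sigma_i=1$, $q=1$, $C_0,C_1>0$ and $C_0+C_1=1$. Only adjacent values of opposite signs contribute, and for them $\Delta_1(z,w;\{0\},\{0\})=C_1|z|\wedge C_0|w|$. We find $\Lambda=2pr(C_0C_1)^\alpha$ for $1/2<\alpha<1$. For $1<\alpha<2$,
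$$\Lambda=c_V\,pr\big[g_{\hth}(C_1)g_\theta(C_0)+g_\theta(C_1)g_{\hth}(C_0)\big],\qquad g_a(c)=\int_{1/c}^\infty\frac{\alpha(z-1)^a}{z^{\alpha+1}}\,\rmd z.$$
\end{exa}

\begin{exa}[One-dependent innovations]
Let $\alpha<\beta<2\alpha$. Let $(\zeta_i)$ be i.i.d., symmetric and independent of $(\xi_i)$, with $\Pr(|\zeta_0|>x)\sim x^{-\beta}$, and put
$$Z_i=\xi_i+\zeta_i-\zeta_{i-1}.$$
This sequence satisfies (\ref{e:tails}). If $|Z_0|\wedge|Z_i|>x$, there are two possibilities. Either two distinct variables among those that make up $Z_0$ and $Z_i$ exceed $x/3$ in modulus, which has probability $O(x^{-2\alpha})$, or $i=1$ and $|\zeta_0|>x/3$. The variable $\zeta_0$ is independent of all the others, and the sum of their moduli over a window of length $O(\log^2x)$ is $o_{\Pr}(x)$. This gives $D'$ and Condition~\ref{c:pair}. Here $\nu_i=0$ for $i\ge2$, and $\nu_1$ is the image of $\frac12\beta|z|^{-\beta-1}\rmd z$ under $z\mapsto(z,-z)$.

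For $\alpha>1$ choose $\eps_0$ so small that $\alpha+2\eps_0<\beta$, and insert $Z_j^\pm\le\xi_j^\pm+|\zeta_j|+|\zeta_{j-1}|$ into (\ref{e:expand}). In every nonzero term each $\xi_j$ appears with a power below $\alpha$, and each $\zeta_j$ with a power below $\beta$. Condition~\ref{c:mom} follows as in the previous example.

By Remark~\ref{r:pos}, again $\Lambda>0$ exactly when at least two coefficients are nonzero. For $\alpha>1$, every exponent $\kappa\in(0,1/(1+\alpha))$ is obtained as $\beta$ varies. For every $\alpha$ we have $\kappa\to0$ as $\beta\downarrow\alpha$. So the hypotheses of~\cite{Kr22} imply no common polynomial rate, even for one-dependent innovations.
\end{exa}

\begin{thebibliography}{99}

\bibitem{AGP18} F. Aurzada, N. Guillotin-Plantard and F. P\`ene, Persistence probabilities for stationary increment processes, \emph{Stochastic Process. Appl.} \textbf{128} (2018), 1750--1771.

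\bibitem{AvTa92} F. Avram and M. S. Taqqu, Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction, \emph{Ann. Probab.} \textbf{20} (1992), 483--503.

\bibitem{BaKr14} B. Basrak and D. Krizmani\'c, A limit theorem for moving averages in the $\alpha$-stable domain of attraction, \emph{Stochastic Process. Appl.} \textbf{124} (2014), 1070--1083.

\bibitem{Be96} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, Cambridge, 1996.

\bibitem{Bi73} N. H. Bingham, Maxima of sums of random variables and suprema of stable processes, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{26} (1973), 273--296.

\bibitem{Br83} R. C. Bradley, Approximation theorems for strongly mixing random variables, \emph{Michigan Math. J.} \textbf{30} (1983), 69--81.

\bibitem{CDH24} L. Coutin, L. Decreusefond and L. Huang, Rate of convergence in the functional central limit theorem for stable processes, arXiv:2401.16834.

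\bibitem{Do12} R. A. Doney, Local behaviour of first passage probabilities, \emph{Probab. Theory Related Fields} \textbf{152} (2012), 559--588.

\bibitem{Iv18} J. Ivanovs, Zooming in on a L\'evy process at its supremum, \emph{Ann. Appl. Probab.} \textbf{28} (2018), 912--940.

\bibitem{Kr18} D. Krizmani\'c, Joint functional convergence of partial sums and maxima for linear processes, \emph{Lith. Math. J.} \textbf{58} (2018), 457--479.

\bibitem{Kr20} D. Krizmani\'c, A functional limit theorem for moving averages with weakly dependent heavy-tailed innovations, arXiv:2008.01592.

\bibitem{Kr22} D. Krizmani\'c, Joint functional convergence of partial sums and maxima for moving averages with weakly dependent heavy-tailed innovations and random coefficients, arXiv:2210.13275.

\bibitem{LLR83} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer, New York, 1983.

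\bibitem{LeTa96} A. W. Ledford and J. A. Tawn, Statistics for near independence in multivariate extreme values, \emph{Biometrika} \textbf{83} (1996), 169--187.

\bibitem{Mo99} G. M. Molchan, Maximum of a fractional Brownian motion: probabilities of small values, \emph{Comm. Math. Phys.} \textbf{205} (1999), 97--111.

\bibitem{Re02} S. I. Resnick, Hidden regular variation, second order regular variation and asymptotic independence, \emph{Extremes} \textbf{5} (2002), 303--336.

\bibitem{Si80} M. L. Silverstein, Classification of coharmonic and coinvariant functions for a L\'evy process, \emph{Ann. Probab.} \textbf{8} (1980), 539--575.

\bibitem{Ty10} M. Tyran-Kami\'nska, Convergence to L\'evy stable processes under some weak dependence conditions, \emph{Stochastic Process. Appl.} \textbf{120} (2010), 1629--1650.

\bibitem{Wh02} W. Whitt, \emph{Stochastic-Process Limits}, Springer, New York, 2002.

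\end{thebibliography}

\end{document}
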